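# A Short Proof of Optimal Regret for Policy Optimization in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Levy and Mansour (2026) proved that their policy optimization algorithm, `OPO-CMAB`, has regret $\widetilde O(\sqrt{K|\mathcal A|\log(|\mathcal F|/\delta)})$ with probability $1-\delta$ in stochastic contextual bandits with $K$ rounds, arm set $\mathcal A$ and a realizable loss class $\mathcal F$. We give a short, self-contained proof of this theorem for the same algorithm. Each loss estimate is used to evaluate the policy that comes *after* the corresponding update. The regret at each context is then bounded by the regression error plus two telescoping sums, and no mirror descent regret bound is needed. The argument also shows that the theorem holds with no upper limit on the learning rate.

## 1 Introduction

*Policy Optimization* (PO) methods maintain a stochastic policy and repeatedly move probability toward actions that look good. A basic setting in which to study how they explore is the stochastic *Contextual Multi-Armed Bandit* (CMAB). In each of $K$ rounds, a learner sees a random context, picks an arm from $\mathcal A$, and observes the loss of that arm only. Contexts may never repeat, so the learner generalizes by fitting a function from a class $\mathcal F$ to its observations. Its *regret* is its excess loss over playing the best arm for every context.

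Levy and Mansour (2026) showed that PO attains the optimal regret in this setting, up to logarithmic factors. Their algorithm, `OPO-CMAB`, applies exponential updates to least-squares predictions that have been lowered by an exploration bonus. Their proof splits the regret into three sums. Two are approximation errors, each bounded by its own computation. The third is the regret of Online Mirror Descent (OMD) on the estimated losses. Bounding it costs a stability term $\eta K/2$, which forces the learning rate $\eta$ to be small.

The stability term is the price of evaluating the policy $\pi_k$ on an estimate $\hat\ell_k$ that it has not yet incorporated. In a stochastic problem there is no need to pay it. The true loss function is the same in every round, so $\hat\ell_k$ can just as well be used to evaluate $\pi_{k+1}$. With this pairing, the OMD analysis is replaced by the fact that a KL divergence is nonnegative.

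**Summary of contributions.** We prove the main theorem of Levy and Mansour (2026) under the same assumptions, and our bound covers their choice of parameters. The proof has two lemmas.

- Lemma 4.1 is the usual least-squares guarantee. We prove it in a few lines instead of importing it.
- Lemma 4.2 is a deterministic regret bound at a single context. It replaces the three-term decomposition, the three lemmas that bound its terms, the bonus lemma and the OMD theorem.

The only results we quote are three textbook probability inequalities, stated in Appendix A. The conclusion is also stronger than the original one, since it holds for every $\eta\ge\sqrt{\log|\mathcal A|/K}$.

### 1.1 Related Literature Review

**CMAB with offline regression.** Agarwal et al. (2012) determined the minimax rate under realizability up to logarithmic factors, and Simchi-Levi and Xu (2022) attained it with an offline regression oracle. Xu and Zeevi (2020) attained it by optimism, using counterfactual counts. Two of their ideas are used by Levy and Mansour (2026) and again here: an AM-GM step that separates the bonus from the regression error, and a logarithmic bound on the sum of the bonuses. Lemma 4.1 is not new. Xu and Zeevi (2020, Lemma 5) give it with an additional $\log K$ term, and Attias et al. (2026) state it without that term. We prove it by the standard exponential supermartingale method (see, e.g., Russo and Van Roy, 2013).

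**PO with function approximation.** The closest work is Levy and Mansour (2026), whose decomposition comes from Shani et al. (2020). Attias et al. (2026) later showed that the bonus can be removed when the learning rate is suitably small. Their proof establishes implicit exploration by induction, derives a dichotomy between small probability and large error, and treats three regimes of gaps and rounds. Like them, and like Qin and Zhang (2026), we argue at a fixed context and average afterwards. Levy et al. (2026a,b) extend the bonus approach to contextual MDPs. Our quantity $W_k$ is the squared-loss analogue of the per-context error budget of Levy et al. (2026b, Eqs. (4) and (5)), and we balance the logarithm in $\beta$ as they do.

**Large learning rates.** Evaluating the updated policy on the current loss is the "be the leader" idea from online learning (Kalai and Vempala, 2005). Related arguments allow arbitrarily large step sizes in PO with exact policy evaluation (Agarwal et al., 2021; Xiao, 2022). Our observation is that the idea still works when the losses are learned from bandit feedback with counterfactual bonuses. Its only cost is one extra round of lag in the counts. To our knowledge, `OPO-CMAB` has not been analyzed in this way before.

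## 2 Preliminaries and Notations

Let $\mathcal C$ be a finite context space of arbitrary size, $\mathcal D$ an unknown distribution on $\mathcal C$, and $\mathcal A$ a finite set of arms. A *policy* $\pi$ assigns to each context $c$ a distribution $\pi(c,\cdot)$ on $\mathcal A$. Let $H_k$ denote the history through round $k$.

In round $k=1,\dots,K$, the learner holds a policy $\pi_k$ determined by $H_{k-1}$. A context $c_k\sim\mathcal D$ is drawn independently of $H_{k-1}$. The learner plays $a_k\sim\pi_k(c_k,\cdot)$ and observes a loss $\ell_k\in[0,1]$ satisfying
$$\mathbb E[\ell_k\mid H_{k-1},c_k,a_k]=f_\star(c_k,a_k),$$
where $f_\star$ is the unknown mean loss. We assume $K,|\mathcal A|\ge2$, since otherwise the regret is at most $1$.

**Learning objective.** The regret of $\pi_k$ at context $c$, and the (pseudo) regret of the learner, are
$$r_k(c)=\sum_{a}\pi_k(c,a)f_\star(c,a)-\min_a f_\star(c,a)\in[0,1],\qquad \mathcal R_K=\sum_{k=1}^K r_k(c_k).$$

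**Additional notations.** We write $\mathbb E_c[g(c)]=\sum_c\mathcal D(c)g(c)$. If $g$ depends on the history, the history is held fixed in this average. Logarithms are natural. For positive distributions $p,q$ on $\mathcal A$, the divergence $d_{KL}(p\|q)=\sum_a p(a)\log\frac{p(a)}{q(a)}$ is nonnegative by Jensen's inequality.

### 2.1 Offline Function Approximation

The learner is given a finite class $\mathcal F$ of functions from $\mathcal C\times\mathcal A$ to $[0,1]$.

**Assumption 2.1** (Realizability). $f_\star\in\mathcal F$.

**Assumption 2.2** (Least-squares oracle). Before round $k$, an oracle returns
$$\hat f_k\in\arg\min_{f\in\mathcal F}\sum_{i<k}\big(f(c_i,a_i)-\ell_i\big)^2 .$$

Ties may be broken arbitrarily, and we regard $\hat f_k$ as part of $H_{k-1}$. In particular, $\hat f_1$ is any member of $\mathcal F$.

## 3 Algorithm and Main Result

`OPO-CMAB` measures how well arm $a$ has been explored at context $c$ by the *counterfactual count*
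$$N_k(c,a)=1+\sum_{i<k}\pi_i(c,a).$$
It lowers each predicted loss by a bonus inversely proportional to this count, and then takes an exponential step.

> **Algorithm 1** `OPO-CMAB` (Levy and Mansour, 2026)
>
> **Inputs:** learning rate $\eta>0$ and exploration parameter $\beta>0$.
>
> Let $\pi_1(c,\cdot)$ be uniform for every $c$. In round $k$, play $a_k\sim\pi_k(c_k,\cdot)$, and define the next policy by
> $$\hat\ell_k(c,a)=\max\Big\{0,\ \hat f_k(c,a)-\min\Big\{1,\frac{\beta}{2N_k(c,a)}\Big\}\Big\},\tag{1}$$
> $$\pi_{k+1}(c,a)=\frac{\pi_k(c,a)\,e^{-\eta\hat\ell_k(c,a)}}{\sum_{a'}\pi_k(c,a')\,e^{-\eta\hat\ell_k(c,a')}}.\tag{2}$$

The recursion defines the policies at all contexts. To act in round $k$, the learner only needs to run it at $c_k$, using the stored predictors.

**Theorem 3.1** (Regret bound). *Suppose Assumptions 2.1 and 2.2 hold. Fix $\delta\in(0,1)$ and $\beta,\eta>0$, and let $\Lambda=\log(3|\mathcal F|/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
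$$\mathcal R_K\le 1+\frac{\log|\mathcal A|}{\eta}+3\beta|\mathcal A|\log(K+1)+\frac{3K\Lambda}{\beta}+\sqrt{K\Lambda}.\tag{3}$$
*In particular, for $\beta=\sqrt{K\Lambda/(|\mathcal A|\log(K+1))}$ and any $\eta\ge\sqrt{\log|\mathcal A|/K}$,*
$$\mathcal R_K\le 9\sqrt{K|\mathcal A|\log(K+1)\log(3|\mathcal F|/\delta)}.\tag{4}$$

**Discussion.** Levy and Mansour (2026, Theorem 3.1) take $\eta=\sqrt{\log|\mathcal A|/K}$ and $\beta=\sqrt{34K\Lambda'/|\mathcal A|}$, where $\Lambda'=\log(4|\mathcal F|K^3/\delta)\ge\Lambda$. For these values, (3) gives $O(\log(K+1)\sqrt{K|\mathcal A|\Lambda'})$, which is their bound, including its logarithmic factors. Unlike their bound, (3) only improves as $\eta$ grows.

## 4 Regret Analysis

This section contains the complete proof of Theorem 3.1. The regression error enters through a single quantity, the squared error of $\hat f_k$ at context $c$ under the earlier policies:
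$$W_k(c)=1+\sum_{i<k}\sum_a\pi_i(c,a)\big(\hat f_k(c,a)-f_\star(c,a)\big)^2 .$$
We first show that it is small on average over the context.

**Lemma 4.1** (Least-squares error). *With probability at least $1-\delta/2$, we have $\mathbb E_c[W_k(c)]\le3\Lambda$ for all $k\le K$.*

*Proof.* Fix $f\in\mathcal F$, let $d_i=f(c_i,a_i)-f_\star(c_i,a_i)\in[-1,1]$, and define
$$
\begin{aligned}
Y_i(f)&=\big(f(c_i,a_i)-\ell_i\big)^2-\big(f_\star(c_i,a_i)-\ell_i\big)^2=d_i^2-2d_i\big(\ell_i-f_\star(c_i,a_i)\big),\\
v_i(f)&=\mathbb E_c\Big[\sum_a\pi_i(c,a)\big(f(c,a)-f_\star(c,a)\big)^2\Big]=\mathbb E[d_i^2\mid H_{i-1}].
\end{aligned}
$$
Hoeffding's lemma (Lemma A.1), applied to $\ell_i$ with $s=2d_i$, gives
$$\mathbb E\big[e^{-Y_i(f)}\mid H_{i-1},c_i,a_i\big]\le e^{-d_i^2/2}\le\frac1{1+d_i^2/2}\le1-\frac{d_i^2}{3}.$$
Averaging over $(c_i,a_i)$, we get $\mathbb E[e^{-Y_i(f)}\mid H_{i-1}]\le1-v_i(f)/3\le e^{-v_i(f)/3}$. Hence $\exp\big(\sum_{i\le t}(v_i(f)/3-Y_i(f))\big)$ is a nonnegative supermartingale in $t$ that starts at $1$. By Ville's inequality (Lemma A.2) and a union bound over $\mathcal F$, with probability at least $1-\delta/2$,
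$$\sum_{i<k}v_i(f)\le3\sum_{i<k}Y_i(f)+3\log\frac{2|\mathcal F|}{\delta}\qquad\text{for all }f\in\mathcal F\text{ and }k\le K.$$
On this event, take $f=\hat f_k$. The left side equals $\mathbb E_c[W_k(c)]-1$, and $\sum_{i<k}Y_i(\hat f_k)\le0$ by Assumptions 2.1 and 2.2. The claim follows because $1\le3\log(3/2)$. ∎

The next lemma involves no probability. It holds for every realization of the predictors.

**Lemma 4.2** (Regret at one context). *For every $c\in\mathcal C$,*
$$\sum_{k=1}^K r_k(c)\le1+\frac{\log|\mathcal A|}{\eta}+3\beta|\mathcal A|\log(K+1)+\frac1\beta\sum_{k=1}^{K-1}W_k(c).$$

*Proof.* We omit $c$ from the notation and let $a_\star$ minimize $f_\star$. Every arm satisfies $N_k(a)(\hat f_k(a)-f_\star(a))^2\le W_k$, by the definitions and $|\hat f_k-f_\star|\le1$. So, by AM-GM,
$$|\hat f_k(a)-f_\star(a)|\le\sqrt{\frac{W_k}{N_k(a)}}\le\frac{\beta}{2N_k(a)}+\frac{W_k}{2\beta}.$$
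Since $\hat f_k\le1$, definition (1) is the same as $\hat\ell_k(a)=\max\{0,\hat f_k(a)-\beta/(2N_k(a))\}$. Together with $f_\star\ge0$, this yields
$$f_\star(a)-\frac{\beta}{N_k(a)}-\frac{W_k}{2\beta}\ \le\ \hat\ell_k(a)\ \le\ f_\star(a)+\frac{W_k}{2\beta}.$$
Use the lower bound at $a$ and the upper bound at $a_\star$, and then take logarithms in the update (2):
$$
\begin{aligned}
f_\star(a)-f_\star(a_\star)&\le\hat\ell_k(a)-\hat\ell_k(a_\star)+\frac{\beta}{N_k(a)}+\frac{W_k}{\beta}\\
&=\frac1\eta\log\frac{\pi_{k+1}(a_\star)}{\pi_k(a_\star)}-\frac1\eta\log\frac{\pi_{k+1}(a)}{\pi_k(a)}+\frac{\beta}{N_k(a)}+\frac{W_k}{\beta}.
\end{aligned}
$$
Now average over $a$ under the *next* policy $\pi_{k+1}$. The left side becomes $r_{k+1}$. The second term on the right becomes $-d_{KL}(\pi_{k+1}\|\pi_k)/\eta\le0$. Therefore
$$r_{k+1}\le\frac1\eta\log\frac{\pi_{k+1}(a_\star)}{\pi_k(a_\star)}+\beta\sum_a\frac{\pi_{k+1}(a)}{N_k(a)}+\frac{W_k}{\beta}.\tag{5}$$
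For the middle term, $N_{k+2}(a)\le N_k(a)+2\le3N_k(a)$ and $1-x\le\log(1/x)$ give
$$\frac{\pi_{k+1}(a)}{N_k(a)}\le3\,\frac{N_{k+2}(a)-N_{k+1}(a)}{N_{k+2}(a)}\le3\log\frac{N_{k+2}(a)}{N_{k+1}(a)}.$$
Substitute this into (5) and sum over $k=1,\dots,K-1$. Both logarithms telescope:
$$\sum_{k=2}^K r_k\le\frac1\eta\log\frac{\pi_K(a_\star)}{\pi_1(a_\star)}+3\beta\sum_a\log\frac{N_{K+1}(a)}{N_2(a)}+\frac1\beta\sum_{k=1}^{K-1}W_k .$$
The two ratios are at most $|\mathcal A|$ and $K+1$ respectively, and $r_1\le1$. ∎

The theorem follows by averaging Lemma 4.2 over the context.

*Proof of Theorem 3.1.* We have $r_k(c_k)\in[0,1]$ and $\mathbb E[r_k(c_k)\mid H_{k-1}]=\mathbb E_c[r_k(c)]$. By the Azuma–Hoeffding inequality (Lemma A.3), with probability at least $1-\delta/2$,
$$\mathcal R_K\le\mathbb E_c\Big[\sum_{k=1}^K r_k(c)\Big]+\sqrt{K\Lambda}.$$
Bound the inner sum by Lemma 4.2, and each $\mathbb E_c[W_k(c)]$ by Lemma 4.1. A union bound over the two events gives (3).

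For (4), let $B=\sqrt{K|\mathcal A|\Lambda\log(K+1)}$. With the stated parameters, each of the two terms of (3) that involve $\beta$ equals $3B$. Each of the other three terms is at most $B$, because $\Lambda\ge1$, $\log(K+1)\ge1$ and $\log|\mathcal A|\le|\mathcal A|$. ∎

## 5 Conclusions and Discussion

The optimal regret of `OPO-CMAB` follows from the one-round inequality (5) and standard concentration. At no point do consecutive policies need to be close. Thus, once the bonus is present, gradual updates are not needed for the worst-case rate, in contrast with the bonus-free analysis of Attias et al. (2026), where they are the source of exploration. This agrees with the experiments of Levy and Mansour (2026, Table 2), in which tuning a practical variant of the algorithm selected $\eta=100$ on 9 of the 18 datasets.

The shift from $\pi_k$ to $\pi_{k+1}$ relies on the estimated quantity $f_\star$ being the same for all policies. In contextual MDPs the corresponding quantity is the $Q$-function of the current policy, and it would be interesting to know whether a similar shift simplifies the analysis there.

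## Appendix A: Auxiliary Lemmas

**Lemma A.1** (Hoeffding, 1963). *If $X\in[0,1]$ is a random variable, then $\mathbb E[e^{s(X-\mathbb EX)}]\le e^{s^2/8}$ for every $s\in\mathbb R$.*

**Lemma A.2** (Ville, 1939). *If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\exists t:M_t\ge u)\le1/u$ for every $u>0$.*

**Lemma A.3** (Hoeffding, 1963; Azuma, 1967). *Let $X_1,\dots,X_K\in[0,1]$ be adapted to a filtration $(H_k)_{k\ge0}$, and let $\delta'\in(0,1)$. With probability at least $1-\delta'$,*
$$\sum_{k=1}^K\big(X_k-\mathbb E[X_k\mid H_{k-1}]\big)\le\sqrt{\frac K2\log\frac1{\delta'}}.$$
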